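\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{times}
\newtheorem{mythm}{Theorem}
\newtheorem{mycol}{Corollary}
\newtheorem{mylem}{Lemma}
\newtheorem{mydef}{Definition}
\newtheorem{myrem}{Remark}
\newcommand{\one}{{\bf 1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newenvironment{pf}{\noindent{\bf Proof:}\quad}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\large\bf When does adaptive synchronization of nonlinearly coupled\\
networks need a common left eigenvector?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Liu and Chen synchronized time-varying directed networks with an
adaptive coupling strength, assuming that all the coupling matrices
share a left eigenvector for the eigenvalue $0$. We ask whether this
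assumption is needed under their nonlinear coupling. A compact family of
irreducible coupling matrices on $N$ nodes is called synchronizing if
adaptation succeeds for every QUAD node dynamics, every componentwise
strongly increasing coupling function, and arbitrarily fast switching
within the family. For nodes of dimension at least $N-1$, we prove that
this holds if and only if some Laplacian $U$ of a connected undirected
graph makes the off-diagonal entries of $UA$ nonnegative for every $A$
in the family. In these dimensions the topology then decides the
question. If the nodes split into two or more groups, no two of which
are linked in both directions, a common left eigenvector is necessary
and sufficient. Every other strongly connected network tolerates all
sufficiently small fluctuations of its weights. On a directed ring with
$N\ge3$, necessity holds already for planar nodes and the coupling
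functions $s+K\tanh s$ with $K$ large.
\end{abstract}

\section{Introduction}

A standard way to synchronize a network whose critical coupling is
unknown is to let the coupling strength grow as long as the nodes
disagree. In this paper the network is
\begin{equation}\label{model}
\dot x_i=f(x_i,t)+c(t)\sum_{j\ne i}a_{ij}(t)\big[g(x_j)-g(x_i)\big],
\qquad i=1,\dots,N,
\end{equation}
where $x_i\in\R^n$, the function $f$ satisfies the one-sided Lipschitz
(QUAD) condition, and $g$ applies an increasing function to each
coordinate. The strength obeys
\begin{equation}\label{law}
\dot c=\frac{\alpha}{2}\sum_{i<j}\tilde a_{ij}|x_i-x_j|^2,\qquad c(0)=0,
\end{equation}
where $\alpha>0$ and the $\tilde a_{ij}$ are the weights of any fixed
connected undirected graph. This law is taken from Theorem 2 of (Liu and
Chen 2006). It uses no information about the coupling matrix
$A(t)=(a_{ij}(t))$.

For time-varying matrices, Liu and Chen proved two adaptive results. For
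linear coupling, it is enough that all the $A(t)$ have the same left
eigenvector $\xi$ for the eigenvalue $0$ and a uniform spectral gap
(their Theorem 3). For nonlinear coupling they assume that $A(t)$ is
symmetric (their Corollary 3). They remark that the hypothesis on $\xi$
appears strong, and justify it by the node-balanced networks of (Belykh,
Belykh and Hasler 2006). In the proof it makes the quadratic form of
${\rm diag}(\xi)-\xi\xi^T$ a Lyapunov function at all times, in the
manner of (Wu and Chua 1995, Wu 2005).

Later work gives further sufficient conditions. Asymmetric nonlinear
coupling is treated by comparison with linear coupling in (Liu and Chen
2008), and by the connection graph method in (Li and Yang 2011). A
distributed adaptive law for symmetric nonlinear coupling is given in
(Lu, Liu and Chen 2020). When $g$ is the identity and $f$ is globally
Lipschitz with a small constant, switching directed networks synchronize
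with no assumption on left eigenvectors (Yang et al.\ 2014). Moreover,
consensus algorithms can converge without any common quadratic Lyapunov
function (Olshevsky and Tsitsiklis 2008). One might therefore expect the
common left eigenvector to be an artifact of the proof.

We show that for nonlinear coupling this depends on the topology, and we
find exactly how. Throughout, $A(t)$ varies arbitrarily fast in a compact
set of irreducible matrices, and synchronization is required for all $f$
and $g$ in the classes used by Liu and Chen.

\begin{enumerate}
\item For $n\ge N-1$, synchronization holds if and only if a system of
linear inequalities has a solution with connected support (Theorems
\ref{suff} and \ref{nec}). The condition is sufficient for every $n$.

\item Suppose that the nodes split into at least two groups, no two of
which are linked in both directions. This includes every network without
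reciprocal links. Then, for $n\ge N-1$, a common left eigenvector is
necessary and sufficient. On every other strongly connected network,
small fluctuations of the weights are harmless (Theorem \ref{dich}).

\item On a directed ring with $N\ge3$, any change in the ratios of the
weights can destroy synchronization already for $n=2$, with the coupling
function $s+K\tanh s$ and $K$ large (Theorem \ref{tanh}). For $n=1$ it
cannot.
\end{enumerate}

We know of no earlier necessity result for this model. The
counterexamples use node dynamics and switching that become faster as
$c(t)$ grows, which the hypotheses of Liu and Chen allow.

Section 2 contains the definitions and two classical lemmas. The theorems
are proved in Section 3. Section 4 computes exact thresholds in examples,
and Section 5 concludes.

\section{Preliminaries}

Let $N\ge2$. A state is a matrix $X\in\R^{N\times n}$ with rows $x_i^T$,
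and $\langle X,Y\rangle={\rm tr}(X^TY)$. The matrices $F(X,t)$ and $G(X)$
have rows $f(x_i,t)^T$ and $g(x_i)^T$. We write $\one$ for the vector of
ones, $\one_S$ for the indicator vector of a set $S$ of nodes, and $e_i$
for coordinate vectors.

\begin{mydef}
A matrix $A\in\R^{N\times N}$ belongs to ${\bf A1}$ if it is irreducible,
its off-diagonal entries are nonnegative, and $A\one=0$. Its graph has a
link $j\to i$ when $i\ne j$ and $a_{ij}>0$. Its left eigenvector is the
unique $\xi$ with $\xi^TA=0$ and $\sum_i\xi_i=1$; all $\xi_i$ are positive.

A family is a nonempty compact set $\cA\subset{\bf A1}$. A schedule is a
piecewise $C^1$ map $[0,\infty)\to\cA$, with finitely many pieces in each
bounded interval.
\end{mydef}

\begin{mydef}
A continuous $f:\R^n\times[0,\infty)\to\R^n$ is QUAD if, for some
$\delta\ge0$,
\[
(x-y)^T[f(x,t)-f(y,t)]\le\delta|x-y|^2\qquad\mbox{for all }x,y,t.
\]
It is dissipative if one can take $\delta=0$. A coupling function is a
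continuous map $g(x)=(g_1(x^1),\dots,g_n(x^n))^T$ such that, for some
$\beta>0$, all the functions $g_k(s)-\beta s$ are nondecreasing.
\end{mydef}

Thus QUAD is the union of the classes $QUAD(\Delta,\varpi)$ of (Liu and
Chen 2006). With $Q(X)=\frac12\sum_{i<j}\tilde a_{ij}|x_i-x_j|^2$, equations
(\ref{model}) and (\ref{law}) become
\begin{equation}\label{scheme}
\dot X=F(X,t)+c\,A(t)G(X),\qquad \dot c=\alpha Q(X),\qquad c(0)=0.
\end{equation}
The number $\alpha$ and the form $Q$ are fixed. None of the criteria below
depends on them.

\begin{mydef}
A family $\cA$ is synchronizing in dimension $n$ if the following holds
for every QUAD $f$ on $\R^n$, every coupling function and every schedule:
each maximal solution of (\ref{scheme}) exists for all $t\ge0$, $c(t)$ has
a finite limit, and $x_i(t)-x_j(t)\to0$ for all $i,j$.
\end{mydef}

\begin{mydef}
A Laplacian is a symmetric matrix $U$ with $U\one=0$ and
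$w_{ij}:=-U_{ij}\ge0$ for $i\ne j$. It is connected if the graph on all
$N$ nodes with edges $\{i,j\}$, $w_{ij}>0$, is connected. It is compatible
with $\cA$ if
\begin{equation}\label{LP}
(UA)_{ij}\ge0\qquad\mbox{for all }i\ne j\mbox{ and all }A\in\cA.
\end{equation}
\end{mydef}

For a finite family, (\ref{LP}) is a finite system of linear inequalities
in the $w_{ij}$. Every Laplacian satisfies
\begin{equation}\label{form}
\langle X,UY\rangle=\sum_{i<j}w_{ij}(x_i-x_j)^T(y_i-y_j).
\end{equation}

The first lemma is a rearrangement inequality of (Willems and Brockett
1968).

\begin{mylem}\label{WB}
Let $M$ have nonnegative off-diagonal entries and zero row and column
sums, and let $y\in\R^N$. Then $y^TM\phi(y)\le0$ for every nondecreasing
$\phi:\R\to\R$, applied entrywise. Moreover, $y^TMy=0$ implies $My=0$.
\end{mylem}

\begin{pf}
Let $\Phi$ be a primitive of $\phi$. It is convex, so
\[
y^TM\phi(y)=\sum_{i\ne j}M_{ij}(y_i-y_j)\phi(y_j)
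\le\sum_{i\ne j}M_{ij}[\Phi(y_i)-\Phi(y_j)]=0.
\]
Also $y^TMy=-\frac12\sum_{i\ne j}M_{ij}(y_i-y_j)^2$. If this vanishes, so
does $(My)_i=\sum_jM_{ij}(y_j-y_i)$.
\end{pf}

The second is the extension argument of (Minty 1962). It uses
Kirszbraun's theorem: a Lipschitz map from a subset of $\R^n$ to $\R^n$
extends to $\R^n$ with the same Lipschitz constant (Kirszbraun 1934).

\begin{mylem}\label{Minty}
If $(d_i-d_j)^T(y_i-y_j)<0$ for all $1\le i<j\le N$, there is a globally
Lipschitz dissipative $h:\R^n\to\R^n$ with $h(y_i)=d_i$ for all $i$.
\end{mylem}

\begin{pf}
The points $y_i-d_i$ are distinct, and the map $y_i-d_i\mapsto y_i+d_i$ has
Lipschitz constant less than $1$. Let $\Psi$ be an extension with the
same constant. Then $z\mapsto(\Psi(z)+z)/2$ is a bi-Lipschitz bijection of
$\R^n$. Define $h$ at the point $(\Psi(z)+z)/2$ to be $(\Psi(z)-z)/2$. For
the points $x,x'$ corresponding to $z,z'$,
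\[
4(x-x')^T[h(x)-h(x')]=|\Psi(z)-\Psi(z')|^2-|z-z'|^2\le0,
\]
and $z=y_i-d_i$ gives $h(y_i)=d_i$.
\end{pf}

\section{Main Results}

\subsection{A sufficient condition}

\begin{mythm}\label{suff}
If a connected Laplacian is compatible with $\cA$, then $\cA$ is
synchronizing in every dimension.
\end{mythm}

\begin{pf}
Clearly $c\ge0$. On each piece of the schedule the left eigenvector
$\xi(t)$ is positive and $C^1$. Put $W=\sum_i\xi_i(t)|x_i|^2$. By Lemma
\ref{WB} with $M={\rm diag}(\xi(t))A(t)$, the coupling term contributes a
nonpositive amount to $\dot W$. Hence $\dot W\le{\rm const}\cdot(1+W)$ on
each bounded piece, and solutions are global.

Let $U$ be connected and compatible, and let $A\in\cA$. Lemma \ref{WB}
applies to $UA$. If $y^TUAy=0$, then $UAy=0$, so $Ay\in\R\one$. Multiplying
by the left eigenvector gives $Ay=0$, and so $y\in\R\one$. By compactness
there is $\mu>0$ such that $y^TUAy\le-\mu\,y^TUy$ for all $y$ and all
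$A\in\cA$.

Put $V=\langle X,UX\rangle$. Apply Lemma \ref{WB} to the $k$th column of
$X$ with $\phi(s)=g_k(s)-\beta s$, and use (\ref{form}) for the term
containing $F$. This gives
\begin{equation}\label{dV}
\dot V\le2(\delta-\beta\mu c)V.
\end{equation}
The forms $V$ and $Q$ are bounded by constant multiples of each other. If
$c$ ever exceeds $(\delta+1)/(\beta\mu)$, then $V$ decays exponentially
from that time on. So the nondecreasing function $c$ is bounded in any
case, and $\int_0^\infty V<\infty$. Finally, (\ref{dV}) gives
$V(t)\le e^{2\delta}\int_{t-1}^tV\to0$.
\end{pf}

\begin{mycol}\label{common}
A family with a common left eigenvector $\xi$ is synchronizing in every
dimension, whether or not its matrices are symmetric.
\end{mycol}

Indeed, $U={\rm diag}(\xi)-\xi\xi^T$ has $w_{ij}=\xi_i\xi_j>0$ and
$UA={\rm diag}(\xi)A$.

\subsection{Necessity of the condition}

We regard the node dynamics and the schedule as controls. The plan is to
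show that every outward normal to the reachable set comes from a
compatible Laplacian. The use of nearest points for this purpose goes
back to (Bony 1969).

Fix a smooth coupling function $g$, and consider the system with unit
strength
\begin{equation}\label{control}
\frac{dZ}{d\tau}=H(Z,\tau)+A(\tau)G(Z),
\end{equation}
where $H$ has rows $h(z_i,\tau)^T$. A \emph{pulse} is a bounded time
interval of positive length on which $A(\tau)\in\cA$ is constant and
$h(x,\tau)=\chi(\tau)h_0(x)$. Here $h_0$ is globally Lipschitz and
dissipative, and $\chi\ge0$ is smooth and vanishes near the endpoints. A
\emph{control} is a finite, nonempty succession of pulses. Solutions are
unique and depend continuously on their initial values. By the estimate
for $W$ above, they exist throughout the control.

A change of time turns solutions of (\ref{control}) into solutions of the
adaptive system.

\begin{mylem}\label{time}
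Let $Z$ solve (\ref{control}) on $[0,\infty)$ under a locally finite
succession of pulses, with $Q(Z(0))>0$. Put
\[
C(\tau)=\Big(2\alpha\int_0^\tau Q(Z(s))\,ds\Big)^{1/2},\qquad
t(\tau)=\int_0^\tau\frac{ds}{C(s)},
\]
and suppose $t(\tau)\to\infty$. Let $\tau(t)$ be the inverse function. Then
$X(t)=Z(\tau(t))$ and $c(t)=C(\tau(t))$ solve (\ref{scheme}) with the
schedule $A(\tau(t))$ and the dissipative function
$f(x,t)=C(\tau(t))\,h(x,\tau(t))$.
\end{mylem}

\begin{pf}
Near $0$, $C(\tau)$ is of order $\sqrt\tau$, so $t(\tau)$ is finite. We have
$\dot\tau=c$ and $\dot c=CC'=\alpha Q$. The chain rule gives the equation for
$X$.
\end{pf}

Let $\cR(X)$ be the closure of the set of states reached from $X$ at the
end of a control. It has the following properties.

First, $X\in\cR(X)$, and by continuous dependence $Y\in\cR(X)$ implies
$\cR(Y)\subset\cR(X)$. Taking $\chi=0$ shows that $\cR(X)$ is forward
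invariant under $Z'=AG(Z)$ for every $A\in\cA$.

Second, take a pulse of length $\varepsilon$ with
$\chi(\tau)=\varepsilon^{-1}\chi_0(\tau/\varepsilon)$. In the time
$\tau/\varepsilon$ the coupling term has a factor $\varepsilon$. Letting
$\varepsilon\to0$ shows that $\cR(X)$ is forward invariant under
$z_i'=h_0(z_i)$ for every globally Lipschitz dissipative $h_0$.

Third, constant fields and skew-symmetric linear fields are dissipative.
So $\cR(X)$ is invariant under all rigid motions $Y\mapsto YO+\one b^T$,
with $O\in SO(n)$ and $b\in\R^n$.

At a state $Y$ with distinct rows we use three kinds of directions
$D\in\R^{N\times n}$.
\begin{itemize}
\item \emph{Contracting directions}: the rows of $D$ satisfy
$(d_i-d_j)^T(y_i-y_j)<0$ for all $i\ne j$.
\item \emph{Coupling directions}: $D=A\,G(YO+\one b^T)\,O^T$, with
$A\in\cA$, $O\in SO(n)$ and $b\in\R^n$.
\item \emph{Cut directions}: $D=A\one_Su^T$, where $A\in\cA$, $S$ is a
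nonempty proper set of nodes, $|u|=1$, and some level $\ell$ satisfies
$u^Ty_i>\ell>u^Ty_j$ for all $i\in S$, $j\notin S$.
\end{itemize}

\begin{mylem}\label{nearest}
Suppose that $Y$ has distinct rows and is a nearest point of $\cR(X)$ to
$Y+\Lambda$. Then $\langle\Lambda,D\rangle\le0$ for every contracting or
coupling direction $D$ at $Y$.
\end{mylem}

\begin{pf}
It suffices to find a curve in $\cR(X)$ that leaves $Y$ with velocity $D$.
For a contracting direction, follow the field given by Lemma \ref{Minty}.
For a coupling direction, apply the rigid motion, follow $Z'=AG(Z)$, and
undo the rigid motion.
\end{pf}

Call $\Lambda$ a \emph{normal} at $Y$ if $\langle\Lambda,D\rangle\le0$ for all
contracting and cut directions at $Y$. This notion does not involve $g$.
By considering $D-\varepsilon Y$, we see that a normal also satisfies
\begin{equation}\label{weak}
\langle\Lambda,D\rangle\le0\quad\mbox{whenever }
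(d_i-d_j)^T(y_i-y_j)\le0\mbox{ for all }i,j.
\end{equation}
We call a state a \emph{simplex} if its rows are affinely independent.

\begin{mylem}\label{normal}
Every normal at a simplex $Y$ equals $UY$ for some compatible Laplacian
$U$.
\end{mylem}

\begin{pf}
By (\ref{weak}) and Farkas' lemma, the functional
$\langle\Lambda,\cdot\rangle$ is a nonnegative combination of the
functionals $D\mapsto(d_i-d_j)^T(y_i-y_j)$. By (\ref{form}), $\Lambda=UY$ for
a Laplacian $U$.

Fix $i\ne j$, $A\in\cA$ and $\varepsilon>0$. Since $Y$ is a simplex, there
is $u\ne0$ with $Yu\in\varepsilon e_j-e_i+\R\one$. The $j$th entry of $Yu$ is
strictly the largest, so $Ae_ju^T/|u|$ is a cut direction. Therefore
\[
0\ge\langle UY,Ae_ju^T\rangle=(Yu)^TUAe_j=\varepsilon(UA)_{jj}-(UA)_{ij}.
\]
Now let $\varepsilon\to0$.
\end{pf}

\begin{mythm}\label{nec}
Suppose that no connected Laplacian is compatible with $\cA$, and let
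$n\ge N-1$. Then there are a dissipative $f$, a smooth coupling function
and a piecewise constant schedule for which (\ref{scheme}) has a global
solution with $\limsup_{t\to\infty}Q(X(t))>0$.

Consequently, for $n\ge N-1$, a family is synchronizing in dimension $n$
if and only if it has a connected compatible Laplacian.
\end{mythm}

\begin{pf}
For $N=2$ every Laplacian is compatible. So $N\ge3$ and $n\ge2$.

\emph{Step 1: the coupling function.} Let $\psi$ be smooth and
nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
For every $k$ take
\[
g_k(s)=s+\sum_{m\ge1}m\,\psi\big(m(s-m^2)\big).
\]
The sum is locally finite. Consider a cut direction $A\one_Su^T$ at $Y$,
with level $\ell$. Choose $O\in SO(n)$ with first column $u$, and put
$b_m=(m^2-\ell)e_1$. For large $m$, the first column of $G(YO+\one b_m^T)$
lies in $Yu+m\one_S+\R\one$. The other columns do not depend on $m$. Hence
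\[
m^{-1}A\,G(YO+\one b_m^T)\,O^T\longrightarrow A\one_Su^T.
\]
So, for this $g$, every $\Lambda$ in Lemma \ref{nearest} is a normal.

\emph{Step 2: every simplex can be stretched.} A sum of compatible
Laplacians is compatible. Hence one of them has a graph containing the
graphs of all the others. This graph is disconnected. The indicator $v$
of one of its components is a nonconstant vector with $Uv=0$ for every
compatible $U$.

Put $\sigma(X)=\min\{|X^Tp|:p\perp\one,\ |p|=1\}$. This function is
$1$-Lipschitz, and it is positive exactly on simplices. Given a simplex
$X$, choose $z\ne0$ with $Xz\in v+\R\one$, and put $X_s=X+s\,vz^T$ for
$s\ge0$. For $p\perp\one$ we have $X_s^Tp=(I+szz^T)X^Tp$, so
$\sigma(X_s)\ge\sigma(X)$.

Let $\rho(s)$ be the distance from $X_s$ to $\cR(X)$. If $\rho(s)<\sigma(X)$,
a nearest point $Y$ is a simplex. By Step 1 and Lemma \ref{normal},
$X_s-Y=UY$ with $U$ compatible. Since
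$\langle UY,vz^T\rangle=v^TUYz=0$, we obtain
\[
\rho(s+\varepsilon)^2\le\rho(s)^2+\varepsilon^2|v|^2|z|^2.
\]
Start from $\rho(0)=0$ and take $m$ steps of size $s/m$. For large $m$ the
condition $\rho<\sigma(X)$ persists at each step, and
$\rho(s)^2\le s^2|v|^2|z|^2/m$. Thus $X_s\in\cR(X)$ for all $s\ge0$.

Now $Q(X_s)\to\infty$, and $\cR(X)$ is invariant under translations. So
$\cR(X)$ meets the open set $\Omega$ of simplices that have $Q>1$ and only
negative entries. Therefore some control steers $X$ into $\Omega$.

\emph{Step 3: the solution.} Start at a simplex and steer it to a state
$Y\in\Omega$. Then wait, with $h=0$ and a constant $A\in\cA$. Since $g_k$ is
the identity on negative numbers, the state after waiting for a time $s$
is $e^{sA}Y$. This is still a simplex, and $Q(e^{sA}Y)$ decays
exponentially. So the function $C$ of Lemma \ref{time} stays bounded
however long we wait. We wait until both $\tau$ and $t(\tau)$ have grown
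by at least $1$, steer into $\Omega$ again, and repeat. Lemma \ref{time}
gives a solution of (\ref{scheme}) with $Q(X(t))>1$ at arbitrarily large
times.
\end{pf}

\subsection{Networks that need a common left eigenvector}

\begin{mydef}
A one-way partition of a directed graph is a partition of its nodes into
at least two blocks such that no two distinct blocks are linked in both
directions.
\end{mydef}

The existence of such a partition is easy to test. Start from single
nodes, and keep merging two blocks that are linked in both directions. If
the procedure stops with several blocks, they form a one-way partition.
Conversely, it never merges across the blocks of a one-way partition. So
there is no one-way partition exactly when the procedure ends with one
block.

\begin{mythm}\label{dich}
Let $\cG$ be a strongly connected directed graph on $N$ nodes.

(a) Suppose that $\cG$ has a one-way partition, and let $n\ge N-1$. A
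family whose matrices use only links of $\cG$ is synchronizing in
dimension $n$ if and only if it has a common left eigenvector.

(b) Suppose that $\cG$ has no one-way partition. Then every
$A\in{\bf A1}$ with graph $\cG$ has a compact neighbourhood in ${\bf A1}$
that is synchronizing in every dimension.
\end{mythm}

The neighbourhood in (b) contains ${\rm diag}(p)A$ for all $p$ near $\one$.
These matrices have graph $\cG$ and no common left eigenvector.

The proof moves two tokens along links, one at a time. This picture comes
from the scheduling problem of (Coppersmith, Tetali and Winkler 1993).
One-way links are used to keep two tokens apart in Proposition 4.1 of
(Abrams et al.\ 2025).

\medskip
\begin{pf}
Let $A\in{\bf A1}$ have left eigenvector $\xi$, let $U$ be a Laplacian, and
write $w_{ij}=\xi_i\xi_j\eta_{ij}$. We have
$\xi_j|a_{jj}|=\sum_{k:j\to k}\xi_ka_{kj}$. Hence, if $i\ne j$ and
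$j\not\to i$,
\begin{equation}\label{key}
(UA)_{ij}=w_{ij}|a_{jj}|-\sum_{k:j\to k}w_{ik}a_{kj}
=\xi_i\sum_{k:j\to k}\xi_ka_{kj}(\eta_{ij}-\eta_{ik}).
\end{equation}

\emph{Part (a).} Sufficiency is Corollary \ref{common}. Conversely, if the
family is synchronizing, Theorem \ref{nec} gives a connected compatible
Laplacian $U$. Take $A',A''$ in the family. The matrices $A'+sA''$, $s>0$,
are compatible with $U$. They all have the same graph, and the partition
is one-way for it. If they share a left eigenvector, then so do $A'$ and
$A''$. Replacing $\cG$ by this graph, it is enough to prove the following:
\emph{if $A$ has graph $\cG$ and is compatible with $U$, then $\xi$ is
determined by $\cG$ and $U$.}

Consider unordered pairs $\{i,j\}$ of nodes in different blocks. Call $j$
\emph{mobile} in this pair if there is no link from the block of $j$ to the
block of $i$. Each pair has a mobile node. A \emph{move} replaces $\{i,j\}$
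by $\{i,k\}$, where $j$ is mobile and $j\to k$. The nodes $i$ and $k$ again
lie in different blocks. Choose a nonempty set $\cC$ of pairs that is
minimal among those closed under moves. Every pair of $\cC$ can be reached
from every other by moves. The set $\cC$ does not depend on the weights of
$A$.

\emph{Step 1: every node is mobile in some pair of $\cC$.} Let $j$ be mobile
in $\{i,j\}\in\cC$, and let $j\to k$. Some sequence of moves leads from
$\{i,k\}$ back to $\{i,j\}$. One of these moves removes $k$, so $k$ is mobile
in a pair of $\cC$. The assertion follows because $\cG$ is strongly
connected.

\emph{Step 2: $\eta$ is constant on $\cC$.} Take a pair at which $\eta$
attains its minimum over $\cC$. By (\ref{LP}) and (\ref{key}), every move
from it leads to a pair with the same value. All of $\cC$ is reached in
this way.

\emph{Step 3: the constant is positive.} The first equality in (\ref{key})
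shows that
\begin{equation}\label{back}
p\ne j,\quad j\not\to p,\quad j\to q,\quad w_{pq}>0
\qquad\Longrightarrow\qquad w_{pj}>0.
\end{equation}
In this step, paths and distances refer to the connected graph of $U$.
Let $m$ be the least distance between the two nodes of a pair of $\cC$.
We must show that $m=1$. Suppose $m\ge2$, and let $a$ be an interior node of
a path that realizes this minimum. Let $\cC_a$ be the set of pairs in $\cC$
joined by a path of length $m$ with $a$ in its interior.

Suppose a move takes $\{i,j\}\in\cC$ to $\{i,k\}\in\cC_a$, and let
$i=p_0,p_1,\dots,p_m=k$ be such a path. Let $l$ be the largest index with
$j\not\to p_l$. Since $j\not\to i$ and $j\to k$, we have $0\le l<m$. By
minimality of $m$, $p_l\ne j$. Then (\ref{back}) gives $w_{p_lj}>0$, so
$p_0,\dots,p_l,j$ joins $i$ to $j$ in $l+1$ steps. By minimality again,
$l=m-1$, and this is a shortest path with the same interior as before.
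Thus $\{i,j\}\in\cC_a$.

Following moves backwards gives $\cC_a=\cC$. Hence no pair of $\cC$ contains
$a$, which contradicts Step 1.

\emph{Step 4.} Let $j\to k$ be any link. By Step 1, $j$ is mobile in some
$\{i,j\}\in\cC$. By Steps 2 and 3, $\eta_{ik}=\eta_{ij}>0$, that is,
\[
\xi_k/\xi_j=w_{ik}/w_{ij}.
\]
These ratios determine $\xi$. This proves (a).

\emph{Part (b).} Run the merging procedure, which ends with one block. By
induction, each block formed on the way induces a strongly connected
subgraph. For $i\ne j$, suppose that $i$ and $j$ first join the same block at
step $m$, when $B\ni i$ is merged with $B'\ni j$. Let $l_j$ be the length of
a shortest directed path from $j$ to $B$ whose nodes, except the last, lie
in $B'$. Define $l_i$ symmetrically. Then $2\le l_i+l_j\le N$. Put
\[
r(i,j)=Nm+l_i+l_j.
\]

If $j\not\to i$, there is a link $j\to k$ with $r(i,k)<r(i,j)$. Indeed, take
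for $k$ the second node of the path defining $l_j$. If $k\in B'$, then $r$
drops by $1$. If $k\in B$, then $k\ne i$, and $i,k$ were merged before step $m$.

Choose $\theta\in(0,1)$ such that $\theta\xi_j|a_{jj}|<\xi_ka_{kj}$ for every
link $j\to k$. Define $U$ by $\eta_{ij}=1-\varepsilon\theta^{r(i,j)}$, where
$0<\varepsilon<1$. All its weights are positive. If $j\not\to i$, then
(\ref{key}) gives, with $k$ as above,
\[
(UA)_{ij}\ge\varepsilon\,\xi_i\,\theta^{r(i,j)-1}
\big(\xi_ka_{kj}-\theta\xi_j|a_{jj}|\big)>0.
\]
If $j\to i$, then $(UA)_{ij}=\xi_ia_{ij}+O(\varepsilon)$, which is positive for
small $\varepsilon$. So all the inequalities (\ref{LP}) hold strictly at $A$,
and they persist in a neighbourhood of $A$. Theorem \ref{suff} completes
the proof.
\end{pf}

\subsection{Bounded slopes and directed rings}

The coupling function in Theorem \ref{nec} has unbounded slope. We now
replace it, under further assumptions, by $s+K\tanh s$. The case $K=1$ is
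the function used in the simulations of (Liu and Chen 2006).

A \emph{cluster partition} of $\cA$ is a partition of the nodes into more
than $1$ and fewer than $N$ blocks such that every $A\in\cA$ preserves the
space of vectors that are constant on blocks.

\begin{mythm}\label{tanh}
Assume one of the following.

(i) $\cA$ has no connected compatible Laplacian and no cluster partition,
and $n\ge N-1$.

(ii) All matrices of $\cA$ have as their graph the same directed ring on
$N\ge3$ nodes, they have no common left eigenvector, and $n\ge2$.

Let $g_k(s)=s+K\tanh s$ for all $k$. For every sufficiently large $K$,
there are a dissipative $f$ and a piecewise constant schedule for which
(\ref{scheme}) has a solution with $X(t)$ bounded and
\begin{equation}\label{fail}
\inf_{t\ge0}Q(X(t))>0,\qquad c(t)\to\infty.
\end{equation}
In dimension $n+1$, (\ref{fail}) also occurs for an autonomous, locally
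Lipschitz QUAD function $f$, along a solution with bounded differences
$x_i-x_j$.
\end{mythm}

\begin{pf}
\emph{Step 1: there is a state $Y$ with distinct rows whose only normal is
$0$.}

In case (i), let $U$ be compatible. If $Uy=0$ and $A\in\cA$, then
$y^TUAy=0$, so $UAy=0$ by Lemma \ref{WB}. Thus $\ker U$ is invariant under
$\cA$. If $U\ne0$, the components of its graph would form a cluster
partition. So $U=0$, and by Lemma \ref{normal} any simplex will do.

In case (ii) we may take $n=2$, since further coordinates can be kept at
zero. Label the ring so that $(Ay)_i=a_i(y_{i+1}-y_i)$, with indices modulo
$N$. Then $\xi_i$ is proportional to $1/a_i$. Let the rows $y_1,\dots,y_N$ of
$Y$ be the vertices of a strictly convex polygon, in counterclockwise
order. Let $J$ be the counterclockwise rotation by a right angle, and let
$\Lambda$ be a normal with rows $\lambda_i^T$. Applying (\ref{weak}) to
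translations and rotations, with both signs, gives
\begin{equation}\label{balance}
\sum_i\lambda_i=0,\qquad\sum_i\lambda_i^TJy_i=0.
\end{equation}

For $i\ne j$, the arc $S=\{i+1,\dots,j\}$ satisfies $A\one_S=a_ie_i-a_je_j$. It
is cut off by any line through interior points of the edges
$[y_i,y_{i+1}]$ and $[y_j,y_{j+1}]$. As these points tend to $y_i$ and $y_j$,
the unit normal pointing towards $S$ tends to a positive multiple of
$J(y_i-y_j)$. Hence the vectors $z_i=\lambda_i/\xi_i$ satisfy
\[
(z_i-z_j)^TJ(y_i-y_j)\le0\qquad\mbox{for all }i\ne j.
\]
On the other hand, with $\bar y=\sum_i\xi_iy_i$, (\ref{balance}) gives
\[
\sum_{i<j}\xi_i\xi_j(z_i-z_j)^TJ(y_i-y_j)=\sum_i\lambda_i^TJ(y_i-\bar y)=0.
\]
So every term vanishes, and $z_i-z_j=s_{ij}(y_i-y_j)$ for scalars $s_{ij}$.
No three vertices are collinear, so summing around triangles shows that
all the $s_{ij}$ equal one number $s$. By (\ref{balance}),
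$\lambda_i=s\,\xi_i(y_i-\bar y)$.

A matrix of $\cA$ with left eigenvector $\xi'\ne\xi$ gives in the same way
$\lambda_i=s'\xi_i'(y_i-\bar y')$. Suppose $\Lambda\ne0$, so that $ss'\ne0$. If
$\bar y\ne\bar y'$, all the vertices lie on the line through these two
points, which is impossible. If $\bar y=\bar y'$, then $s\xi=s'\xi'$, because
$\bar y$ is not a vertex. This contradicts $\xi\ne\xi'$. Hence $\Lambda=0$.

\emph{Step 2: passing to $s+K\tanh s$.} By Step 1 and compactness of the
unit sphere, there are finitely many contracting or cut directions
$D_1,\dots,D_r$ at $Y$ with
\begin{equation}\label{span}
\min_{\|\Lambda\|=1}\ \max_l\ \langle\Lambda,D_l\rangle>0.
\end{equation}
This property survives small changes of the $D_l$. Put $Y_K=\sqrt K\,Y$. It
has the same contracting directions as $Y$. For a cut direction
$A\one_Su^T$ at $Y$ with level $\ell$, take $O\in SO(n)$ with first column $u$,
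and $b_K=-\sqrt K\,\ell e_1+K(e_2+\dots+e_n)$. As $K\to\infty$, the first
column of the entrywise function $\tanh(Y_KO+\one b_K^T)$ tends to
$2\cdot\one_S-\one$, and the other columns tend to $\one$. Therefore
\[
\frac1{2K}\,A\,G(Y_KO+\one b_K^T)\,O^T\longrightarrow A\one_Su^T.
\]
So, for every large $K$, (\ref{span}) holds for finitely many contracting
or coupling directions at $Y_K$. Fix such a $K$. By continuity, the same is
true at every point of a small closed ball $\mathcal B$ centred at $Y_K$,
all of whose states have distinct rows.

\emph{Step 3: the solution.} Let $X\in\mathcal B$. A nearest point of
$\cR(X)$ to $Y_K$ lies in $\mathcal B$. By Lemma \ref{nearest} and Step 2, it
is $Y_K$ itself. So some control steers $X$, and hence a neighbourhood of
$X$, into the interior of $\mathcal B$. Finitely many of these
neighbourhoods cover $\mathcal B$. Applying the corresponding controls one
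after another gives a solution $Z$ of (\ref{control}) on $[0,\infty)$.

The trajectories of these finitely many controls that start in
$\mathcal B$ fill a compact set. By uniqueness of solutions, this set does
not meet the invariant subspace $\{Q=0\}$. Thus $Z$ is bounded, and
$0<q\le Q(Z)\le q'$ for some constants $q,q'$. Since
$C(\tau)\le\sqrt{2\alpha q'\tau}$, Lemma \ref{time} applies. It gives
(\ref{fail}), with $\alpha qt\le c(t)\le\alpha q't$.

\emph{Step 4: an autonomous system.} Only finitely many different pulses
occur, so $|\partial_tf(x,t)|\le{\rm const}\cdot(1+t^2)(1+|x|)$. Hence
$\tilde f(x,z)=f(x,\log\max\{z,1\})$ is locally Lipschitz, and
$|\partial_z\tilde f|\le L(1+|x|)$ almost everywhere for some $L$. Choose
$R\ge\sup_{i,t}|x_i(t)|$, and define on $\R^n\times\R$
\[
\hat f(x,z)=\big(\tilde f(x,z)-\max\{|x|^2-R^2,0\}\,x,\ \ z\big).
\]
The curves $(x_i(t),e^t)$ solve (\ref{scheme}) for $\hat f$, with the same
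$c(t)$. Almost everywhere, the quadratic form of the Jacobian of $\hat f$
at a vector $(p,\zeta)$ is at most
\[
L(1+|x|)|p||\zeta|-(|x|^2-R^2)|p|^2+\zeta^2
\le(1+R^2)|p|^2+(1+L^2/2)\zeta^2.
\]
Therefore $\hat f$ is QUAD.
\end{pf}

\begin{myrem}\rm
The failure is not caused by the particular law (\ref{law}). For any
constant strength $c>0$, the function $Z(ct)$ from Step 3 solves
(\ref{model}) with $f=c\,h(x,ct)$. This $f$ is dissipative and uniformly
Lipschitz in $x$, and the schedule has a positive dwell time. So, under
the hypotheses of Theorem \ref{tanh}, there is no critical coupling
strength that depends only on $\cA$, $g$ and the QUAD constant.
\end{myrem}

\begin{myrem}\rm
The dimension $2$ in (ii) cannot be lowered, because every family is
synchronizing in dimension $1$. This follows from the sorted sums of
(Hendrickx and Tsitsiklis 2013). By compactness, the total weight crossing
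any cut in either direction lies in a fixed interval
$[a,b]\subset(0,\infty)$. Take $0<\varepsilon<a/b$, label the nodes at each
time so that $x_1\le\dots\le x_N$, and put
\[
V=\sum_k\theta_kx_k,\qquad\theta_k=\varepsilon^{N-k}-\varepsilon^{k-1}.
\]
The $\theta_k$ increase strictly and sum to $0$. So $V$ is a positive
combination of the gaps $x_{k+1}-x_k$, and $f$ contributes at most
$\delta V$ to $\dot V$. With $S_k=\{k+1,\dots,N\}$, we have
\[
G(X)=g(x_1)\one+\sum_{k<N}[g(x_{k+1})-g(x_k)]\one_{S_k}
\]
and
$\theta^TA\one_{S_k}\le-(a-\varepsilon b)(\varepsilon^{N-k-1}+\varepsilon^{k-1})$.
Hence $\dot V\le(\delta-\mu c)V$ almost everywhere, for some $\mu>0$. The
proof of Theorem \ref{suff} now applies to $V^2$.
\end{myrem}

\section{Examples}

In this section the assertions of necessity refer to $n\ge N-1$. We write
$\Pi=I-\frac1N\one\one^T$. This Laplacian is compatible with $A$ exactly when
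\begin{equation}\label{mean}
a_{ij}\ge\frac1N\sum_{k=1}^Na_{kj}\qquad\mbox{for all }i\ne j.
\end{equation}

\subsection{Rings with some reciprocal links}

Take a directed ring and make all but $k$ of its links reciprocal. If
$k\ge3$, merging along the reciprocal links leaves a directed ring of $k$
blocks, which is a one-way partition. If $k\le2$, the merging procedure ends
with one block. By Theorem \ref{dich}, a common left eigenvector is
necessary exactly when $k\ge3$.

\subsection{The globally coupled network}

Let $N\ge3$ and $M\ge1$, and let one node at a time multiply its input by
$M$:
\[
A_k=\big(I+(M-1)e_ke_k^T\big)\big(\one\one^T-NI\big),\qquad k=1,\dots,N.
\]
The family is invariant under permutations of the nodes. Averaging a
connected compatible Laplacian over them gives a positive multiple of
$\Pi$, so (\ref{mean}) is the exact criterion. Column $k$ of $A_k$ has a
nonpositive sum. Every other column has sum $M-1$ and smallest
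off-diagonal entry $1$. Hence the family is synchronizing if and only if
\[
M\le N+1.
\]

\subsection{The time-varying example of Liu and Chen}

Section 5 of (Liu and Chen 2006) uses the matrices
\[
{\rm diag}(p_1,p_2,p_3)
\begin{pmatrix}-a-b&a&b\\ b&-a-b&a\\ a&b&-a-b\end{pmatrix},
\qquad a=3+\sin s,\quad b=2+\cos s,
\]
with $s=t$. There the $p_i$ are constant, which fixes the left
eigenvector. Consider instead the family with $s\in\R$ and $p\in[1,P]^3$.
Averaging over cyclic permutations again reduces the criterion to
(\ref{mean}), which reads
\[
ap_{j-1}\le2bp_{j+1}+(a+b)p_j,\qquad bp_{j+1}\le2ap_{j-1}+(a+b)p_j.
\]
These inequalities hold for all $p\in[1,P]^3$ exactly when
$P\le1+3\min\{a/b,b/a\}$. The ratio $b/a$ ranges over
$[(3-\sqrt3)/4,(3+\sqrt3)/4]$. So, for every $n\ge2$, the family is
synchronizing if and only if
\[
P\le\frac{13-3\sqrt3}{4}\approx1.951.
\]

\section{Conclusions}

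For nodes of dimension at least $N-1$, we have characterized the compact
families of irreducible matrices on which the adaptive scheme succeeds
for all QUAD dynamics, all coupling functions and all schedules. A common
left eigenvector is necessary precisely on the graphs that have a one-way
partition. For directed rings, the least dimension in which it is
necessary is $2$. We have not determined the least such dimension for other
graphs. The necessity statements concern the whole class of systems, and
do not say that a given oscillator, or linear coupling, must fail.

\bigskip
\noindent{\large\bf References}

\begin{description}

\item Abrams, A., Landau, H., Landau, Z., Pommersheim, J. and Zaslow, E.
[2025] ``Evasive random walks and the clairvoyant demon,''
arXiv:2506.21929.

\item Belykh, I., Belykh, V. and Hasler, M. [2006] ``Synchronization in
asymmetrically coupled networks with node balance,'' Chaos 16, 015102.

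\item Bony, J.-M. [1969] ``Principe du maximum, in\'egalit\'e de Harnack et
unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques
d\'eg\'en\'er\'es,'' Ann. Inst. Fourier 19, pp. 277--304.

\item Coppersmith, D., Tetali, P. and Winkler, P. [1993] ``Collisions among
random walks on a graph,'' SIAM J. Discrete Math. 6, pp. 363--374.

\item Hendrickx, J. M. and Tsitsiklis, J. N. [2013] ``Convergence of
type-symmetric and cut-balanced consensus seeking systems,'' IEEE Trans.
Automat. Control 58, pp. 214--218.

\item Kirszbraun, M. D. [1934] ``\"Uber die zusammenziehende und
Lipschitzsche Transformationen,'' Fund. Math. 22, pp. 77--108.

\item Li, C.-H. and Yang, S.-Y. [2011] ``A graph approach to
synchronization in complex networks of asymmetrically nonlinear coupled
dynamical systems,'' J. London Math. Soc. 83, pp. 711--732.

\item Liu, X. and Chen, T. [2006] ``Network synchronization with an adaptive
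coupling strength,'' arXiv:math/0610580.

\item Liu, X. and Chen, T. [2008] ``Synchronization analysis for
nonlinearly-coupled complex networks with an asymmetrical coupling
matrix,'' Physica A 387, pp. 4429--4439.

\item Lu, W., Liu, X. and Chen, T. [2020] ``Adaptive algorithms for
synchronization, consensus of multi-agents and anti-synchronization of
direct complex networks,'' arXiv:2007.14635.

\item Minty, G. J. [1962] ``Monotone (nonlinear) operators in Hilbert
space,'' Duke Math. J. 29, pp. 341--346.

\item Olshevsky, A. and Tsitsiklis, J. N. [2008] ``On the nonexistence of
quadratic Lyapunov functions for consensus algorithms,'' IEEE Trans.
Automat. Control 53, pp. 2642--2645.

\item Willems, J. C. and Brockett, R. W. [1968] ``Some new rearrangement
inequalities having application in stability analysis,'' IEEE Trans.
Automat. Control 13, pp. 539--549.

\item Wu, C. W. [2005] ``Synchronization in networks of nonlinear dynamical
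systems coupled via a directed graph,'' Nonlinearity 18, pp. 1057--1064.

\item Wu, C. W. and Chua, L. O. [1995] ``Synchronization in an array of
linearly coupled dynamical systems,'' IEEE Trans. Circuits Syst. I 42,
pp. 430--447.

\item Yang, T., Meng, Z., Shi, G., Hong, Y. and Johansson, K. H. [2014]
``Network synchronization with nonlinear dynamics and switching
interactions,'' arXiv:1401.6541.

\end{description}

\end{document}
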